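\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{Maximum Consensus on Random Data at Small Tolerance:\\ An Overlap Gap and Sharp Limits on Improving RANSAC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximum consensus (MaxCon) asks for a model with $p$ parameters that fits as many of $n$ data points as possible within a tolerance $\eps$. In their study of weighted influences, Zhang et al.\ (CVPR 2022) conjectured that MaxCon has the overlap gap property and is hard for whole classes of algorithms. We prove a precise form of both assertions for linear regression with random responses and small tolerance.

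The main result is an inequality valid for every design matrix and every dimension. It bounds the probability of fitting $p+c$ independent responses of bounded density by a Poisson-type tail in $c$, in terms of a quantity that we call the multiplicity of the estimator. Its leading constant is attained by a single RANSAC sample. No stability is assumed, and the inequality covers Gaussian elimination, uniquely defined convex $M$-estimators with semi-algebraic losses, roots of polynomial systems, and shallow programs with branching.

For Gaussian data with $p\leqslant n^{o(1)}$ and $\eps=n^{-K/(K-1)}$, where $K>1$ is fixed, the maximum consensus is about $Kp$, and consensus sets larger than about $(K+1)p/2$ have an overlap gap. Reaching a consensus $k$ between $p$ and the optimum takes $n^{(k-p)/(K-1)\pm o(p)}$ hypotheses from solvers of subpolynomial degree or Lipschitz constant, or from the convex solvers above. Plain RANSAC attains this exponent.
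\end{abstract}

\section{Introduction}

Many estimation tasks in computer vision begin by separating inliers from outliers, and maximum consensus (MaxCon) is a standard way to do so. We consider its linear form. Given $X\in\R^{n\times p}$ with rows $x_i^T$, responses $y\in\R^n$ and a tolerance $\eps>0$, the problem is
\begin{equation}\label{eq:maxcon}
\OPT:=\max_{\theta\in\R^p}|\I(\theta)|,\qquad \I(\theta):=\{i:|y_i-x_i^T\theta|\leqslant\eps\}.
\end{equation}

RANSAC \cite{FB} interpolates $p$ randomly chosen points, counts the consensus of the resulting hypothesis, and repeats. Each hypothesis fits $p$ points by construction, and no effort is spent on the others. It is natural to hope for better hypotheses from a solver that looks at all the data, such as an $l_1$ fit, a gradient method, or a root of a polynomial system.

MaxCon is intractable in the worst case \cite{CCN}. This does not tell us whether such solvers improve on RANSAC on typical inputs, which is the question studied here.

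\subsection{Influence, overlaps and consensus maximisation}

A set of points is \emph{feasible} if it lies in some $\I(\theta)$. Tennakoon et al.\ \cite{Ten} regard infeasibility as a monotone Boolean function and remove points of high influence. Zhang et al.\ \cite{Zha} analyse weighted influences. Their formulae are simple in the \emph{ideal} case, where maximal feasible sets share at most $p$ points, and become complicated when the overlaps are larger. This led to their Conjecture 3.1: that the landscape of MaxCon has the \emph{overlap gap property} (OGP), with good solutions either very similar or far apart, and is hard for whole classes of algorithms. The conjecture is informal and does not specify a data model.

The OGP is due to Gamarnik and Sudan \cite{GS}; see \cite{Gam} for a survey. It obstructs \emph{stable} algorithms, such as Lipschitz maps and low-degree polynomials \cite{GJW,HS}. Closest to our setting, Huang, Sellke and Sun \cite{HSS} determine the value that Lipschitz algorithms can reach in perceptron models with a fixed bounded continuous activation and $n/p$ tending to a constant; related algorithms appear in \cite{MZ}. Gong et al.\ \cite{GHLS} show that stable algorithms cannot reliably find isolated solutions of the binary perceptron.

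\subsection{Motivation and contributions}

Stability is an awkward assumption in robust fitting. Minimal solvers invert ill-conditioned matrices, algebraic solvers choose between roots, and outlier removal branches on comparisons. Gaussian elimination is in fact the standard example of an algorithm that escapes OGP lower bounds. Proving an overlap gap would therefore leave the algorithmic half of the conjecture open for these solvers.

We use a real-valued form of influence, namely the derivative of each fitted value with respect to each response. These derivatives may be enormous, but they form a matrix of rank at most $p$. This rank, together with a count of preimages, is enough to control the consensus. Our contributions are as follows.
\begin{itemize}
\item We define the \emph{multiplicity} of an estimator and bound it for affine, convex, algebraic and branching solvers (Theorem \ref{thm:solvers}). For any $X$ and independent responses of bounded density, we bound the probability of consensus $p+c$ in terms of multiplicity, with a leading constant that is sharp as $n\eps\to0$ (Theorem \ref{thm:main}).
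\item For Gaussian data with $p\leqslant n^{o(1)}$ and polynomially small tolerance, we locate the optimum and prove an overlap gap (Theorem \ref{thm:ogp}). In the same model we find the exact exponent of the trade-off between consensus and number of hypotheses, for solvers of small multiplicity or Lipschitz constant. It is the exponent of RANSAC (Theorem \ref{thm:tradeoff}).
\item For a random planted model with inlier ratio $w$, uniform outliers and very small noise, we show that solvers of multiplicity one need $w^{-p}$ hypotheses, up to a factor exponential in $p$ that stays bounded as $w\to0$ (Theorem \ref{thm:planted}). At exponentially small tolerance we obtain an unconditional average-case lower bound for parallel arithmetic computation (Corollary \ref{cor:parallel}).
\end{itemize}
These are lower bounds for specified classes of algorithms, and they use no complexity assumption. They do not apply to all polynomial-time algorithms.

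\subsection{Notation}

(1) $[n]=\{1,\dots,n\}$. (2) For $S\subseteq[n]$, $y_S$ and $X_S$ keep the rows in $S$, $y_{-S}$ keeps the others, and $V_{SS}$ is a principal submatrix of $V$. (3) An \emph{estimator} is a Borel map $A:\R^n\to\R^p$, $y\mapsto\theta$. It may depend on $X$ in any measurable way. All upper bounds extend to randomised estimators by conditioning on the seed. (4) $\I(A)$ abbreviates $\I(A(y))$. (5) $\|\cdot\|$ is the Euclidean norm and $L=\log(1/\eps)$. (6) ``With high probability'' means with probability tending to one as $n\to\infty$.

\section{Influence matrices and multiplicity}

This section introduces the two quantities used in the analysis.

\subsection{The influence matrix}

An estimator $A$ is \emph{piecewise smooth} if there are countably many disjoint Borel sets $E_\nu$, whose union $E$ has full Lebesgue measure, such that $A$ agrees on $E_\nu$ with a $C^1$ map $A_\nu$ defined on an open set containing $E_\nu$. Its \emph{influence matrix} is
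\[
H(y):=X\,DA_\nu(y)\in\R^{n\times n},\qquad y\in E_\nu .
\]
The entry $H_{ij}$ measures the influence of response $j$ on fitted value $i$, and $\operatorname{rank}H\leqslant p$. For least squares this is the hat matrix. Its trace is the divergence term in Stein's risk estimate \cite{Ste}.

\subsection{Multiplicity of common solvers}

For $S\subseteq[n]$, replace the responses in $S$ by their residuals:
\[
\Psi_S(y):=\big(y_S-X_SA(y),\;y_{-S}\big).
\]
Multiplicity counts how many data sets can produce the same record.

\begin{definition}[Multiplicity]
A piecewise smooth estimator has \emph{multiplicity $(M,\Delta)$} if its pieces can be chosen so that, for every non-empty $S$, almost every $z\in\R^n$ has at most $M\Delta^{|S|}$ preimages in $E$ under $\Psi_S$.
\end{definition}

A \emph{$(T,W,D)$-program}, with $W,D\geqslant1$, runs for $T$ rounds. In each round it chooses at most $W$ polynomials in $y$ of degree at most $D$, and learns their signs. It then outputs $P(y)/P_0(y)$, where $P:\R^n\to\R^p$ and $P_0:\R^n\to\R$ are polynomials of degree at most $D$. Every choice may depend on $X$ and on all signs already seen. We require the denominator used to be non-zero for almost every input.

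\begin{theorem}[Common Solvers]\label{thm:solvers}
For every $X$, the following hold.
\begin{enumerate}
\item[(a)] An affine function of $y$ has multiplicity $(1,1)$.
\item[(b)] Let $\ell_i:\R\to\R$ and $h:\R^p\to\R$ be convex. Suppose that, on an open set of full measure, $A$ is $C^1$ and $A(y)$ is the unique minimiser of $\sum_i\ell_i(y_i-x_i^T\theta)+h(\theta)$. Then $A$ has multiplicity $(1,1)$.
\item[(c)] Let $G(\theta,y)=0$ be a system of $p$ polynomial equations of total degree at most $D$. If, for almost every $y$, $A(y)$ is a root at which $\partial G/\partial\theta$ is invertible, then $A$ has multiplicity $(D^p,1)$.
\item[(d)] A $(T,W,D)$-program has multiplicity $\big(1,(D+1)(8eDW)^T\big)$.
\item[(e)] If $A_1,\dots,A_N$ have multiplicity $(M,\Delta)$ and $A(y)\in\{A_1(y),\dots,A_N(y)\}$ for all $y$, then $A$ has multiplicity $(NM,\Delta)$.
\end{enumerate}
\end{theorem}

Part (a) includes the minimal solver, however ill-conditioned. In (b), smoothness is automatic if the losses and the regulariser are semi-algebraic and the minimiser is almost everywhere unique. This is because a semi-algebraic map is $C^1$ outside a closed set of lower dimension. Thus $l_1$, Huber, quantile and lasso fits are covered whenever they are uniquely defined. In (c) and (e), the choice of root or hypothesis can be any Borel function of the data, for example the one with the largest consensus.

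\section{Analysis of consensus on random data}

We begin with data containing no true structure, first for arbitrary designs and then for Gaussian ones. We then plant a structure. Proofs are collected in Appendix \ref{sec:proofs}.

\subsection{Arbitrary design}

\begin{theorem}[Consensus Inequality]\label{thm:main}
Let $X\in\R^{n\times p}$ be arbitrary, and let $y_1,\dots,y_n$ be independent with densities bounded by $\rho$. Let $A$ have multiplicity $(M,\Delta)$, and put $q=2\eps\rho\Delta$. For every integer $1\leqslant c\leqslant n-p$,
\begin{equation}\label{eq:main}
\PP\big[\,|\I(A)|\geqslant p+c\,\big]\;\leqslant\;M\binom nc q^c(1+q)^{n-c}\;\leqslant\;Me^{nq}\,\frac{(nq)^c}{c!}.
\end{equation}
\end{theorem}

In words, an estimator fits $p$ points for free, and each further point costs a factor of about $nq$. The right-hand side involves neither $p$ nor $X$. A union bound over possible consensus sets would instead have $\binom n{p+c}$ terms. The theorem says that an estimator of small multiplicity cannot exploit this extra factor of roughly $n^p$.

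The constant is sharp. Let the rows of $X$ be standard basis vectors, each occurring at least once, and let the $y_i$ be uniform on $[-1,1]$. Interpolate one row of each kind, so that $M=\Delta=1$ and $q=\eps$. With probability $(1-\eps)^p$ all fitted values lie in $[-1+\eps,1-\eps]$, and the number of further inliers is then binomial. Hence
\[
\PP\big[|\I(A)|\geqslant p+c\big]\geqslant(1-\eps)^n\binom{n-p}{c}\eps^c .
\]
The ratio of this to \eqref{eq:main} tends to one when $c$ is fixed, $p/n\to0$ and $n\eps\to0$.

Binomial and Poisson laws are commonly used to model the chance inliers of a minimal sample; see, for example, \cite{VSAC}. For a minimal sample the other points are independent of the hypothesis. In Theorem \ref{thm:main} the hypothesis may depend on every point. The proof replaces independence by an identity among the principal minors of $\Id-H$, followed by a change of variables of Kac--Rice type \cite{AW}.

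\subsection{Gaussian design: the overlap gap}

\begin{definition}[Gaussian Model]
Fix $K>1$. Let $n\to\infty$ with $1\leqslant p\leqslant n^{o(1)}$ and $\eps=n^{-K/(K-1)}$. All entries of $X$ and $y$ are independent standard normal variables.
\end{definition}

The dimension $p$ may be fixed or may grow with $n$.

\begin{theorem}[Optimum and Overlap Gap]\label{thm:ogp}
In the Gaussian model, for each fixed $\delta>0$, the following hold with high probability.
\begin{enumerate}
\item[(a)] $\lfloor(K-\delta)p\rfloor\leqslant\OPT\leqslant(K+\delta)p$.
\item[(b)] Any two feasible sets $I,J$ of the same size $k\geqslant p$ satisfy
\begin{equation}\label{eq:gap}
|I\cap J|\leqslant\frac{2(Kp-k)}{K-1}+\delta p\qquad\text{or}\qquad|I\cap J|\geqslant2k-Kp-\delta p .
\end{equation}
\end{enumerate}
\end{theorem}

Suppose $k/p$ tends to a limit in $((K+1)/2,K)$ and $\delta$ is small. Then feasible $k$-sets exist, and \eqref{eq:gap} forbids an interval of overlaps that has length proportional to $p$ and contains $p$. So the gap surrounds the very overlap that separates ideal from non-ideal structures in \cite{Zha}. Near the optimum, two solutions are almost disjoint or almost equal. This gives the geometric half of the conjecture in the Gaussian model.

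\subsection{Gaussian design: the number of hypotheses}

Hardness begins well below the size $(K+1)p/2$. Fix a sequence $1\leqslant\Lambda\leqslant n^{o(1)}$. Call an estimator \emph{admissible} if it has multiplicity $(\Lambda^p,\Lambda)$ for almost every $X$, or if it is $\Lambda$-Lipschitz in $y$ for almost every $X$. This includes the solvers in Theorem \ref{thm:solvers}(a) and (b), and those in (c) with $D\leqslant\Lambda$.

\begin{theorem}[Sharp Trade-off]\label{thm:tradeoff}
In the Gaussian model, fix $\delta>0$ and let $k$ be an integer with $p<k\leqslant Kp$.
\begin{enumerate}
\item[(a)] Uniformly over admissible estimators,
\[
\PP\big[|\I(A)|\geqslant k\big]\leqslant n^{-\frac{k-p}{K-1}+o(p)}.
\]
Hence, for any list of $N\leqslant n^{\frac{k-p}{K-1}-\delta p}$ admissible estimators chosen independently of $y$, with high probability none reaches consensus $k$.
\item[(b)] If $k\leqslant(K-\delta)p$, then RANSAC with $N\geqslant n^{\frac{k-p}{K-1}+\delta p}$ independent uniform minimal samples reaches consensus $k$ with high probability.
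\end{enumerate}
\end{theorem}

For $p\to\infty$ and fixed $0<\beta<1$, a budget of $n^{\beta p}$ admissible hypotheses therefore buys consensus $(1+\beta(K-1)+o(1))p$ at best, and RANSAC achieves it. Polynomially many hypotheses reach at most $(1+o(1))p$. This is a factor $K$ below the optimum, and $K$ can be any constant.

The Lipschitz case has a separate proof. It conditions on all but a small part of the noise, an idea used in \cite{HS,GHLS}. Our regime differs from the proportional regime of \cite{HSS}, and neither result contains the other.

\subsection{A single planted structure}

Let $X$ have rank $p$, let $p<k\leqslant n$ and let $0<\eps<1$. Draw $\theta^*$ uniformly from $\{\theta:\|X\theta\|_\infty\leqslant1-\eps\}$, and draw a uniformly random set of $k$ inliers. An inlier has response $x_i^T\theta^*$ plus uniform noise on $[-\eps,\eps]$. An outlier has a response uniform on $[-1,1]$. All these draws are independent.

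\begin{theorem}[Planted Structure]\label{thm:planted}
In this model, every estimator of multiplicity $(M,1)$ satisfies, for all $a>0$,
\[
\PP\big[\|X(A(y)-\theta^*)\|_\infty\leqslant a\eps\big]\leqslant M\,e^{(p+1)n\eps}\left(\frac{a\,k}{(1-\eps)(n-k+1)}\right)^{p}.
\]
\end{theorem}

Let $w=k/n$ and suppose $pn\eps\to0$. By Theorem \ref{thm:solvers}(e), a list of affine or convex fits needs $\Omega\big(((1-w)/(aw))^p\big)$ members to contain such an estimate with constant probability. This is the dependence on $w$ in the usual RANSAC stopping rule. A polynomial system of degree $D$ counts as at most $D^p$ members of the list.

This bound is also attained. Take $p=1$, $x_i=1$, $a=1$, $n$ odd and $k\leqslant(n+1)/2$. As $\eps\to0$, the number of outliers below $\theta^*$ becomes uniform on $\{0,\dots,n-k\}$. The median, which is a convex $M$-estimator, is then an inlier with probability tending to $k/(n-k+1)$.

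\section{Consequences for fitting algorithms}

\subsection{Local optimisation and sampled influences}

A minimal sample followed by $T$ rounds of thresholding and least squares refitting, as in local optimisation \cite{LO}, is a $(T,2n,1)$-program.

Sampled influences fit the same description. Let $X$ be in general position. By Helly's theorem, a set is feasible exactly when all its $(p+1)$-subsets are. A $(p+1)$-set $S$ is feasible exactly when $|v^Ty_S|\leqslant\eps\|v\|_1$, where $v$ spans the kernel of $X_S^T$. So a batch of $h$ feasibility tests on sets of size at most $\ell$ is one round with $D=1$ and $W=2h\binom{\ell}{p+1}$. Thus $T$ rounds of estimating influences and removing points, followed by least squares on the survivors, form a $(T,W,1)$-program.

\begin{corollary}\label{cor:rounds}
Fix $s>0$ and $1<K<1+1/s$. In the Gaussian model, a $(T,W,D)$-program with $(D+1)(8eDW)^T\leqslant n^s$ has consensus at most $p$ with high probability.
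\end{corollary}

When $p\to\infty$ the optimum is $(K+o(1))p$. A bounded number of such rounds, each of polynomial size, therefore loses a constant factor at a suitable tolerance.

\subsection{Parallel arithmetic computation}

An \emph{arithmetic network} is a circuit with two-input gates $+,-,\times,\div$ and sign gates. Its inputs are $y$ and arbitrary real constants, which may depend on $X$. It outputs $\theta$, and must avoid division by zero for almost every $y$.

\begin{corollary}\label{cor:parallel}
Let $X$ and $y$ have independent standard normal entries, with $n=p^3$ and $\eps=p^{-p/c}$ for an integer $1\leqslant c\leqslant p$. Then $\OPT\geqslant p+c$ with high probability. However, any arithmetic network of depth $T\geqslant1$ and size $W\geqslant n$ with
\[
T(T+\log W)=o\big((p/c)\log p\big)
\]
has consensus at most $p$ with high probability.
\end{corollary}

For $c=1$, depth $\sqrt p$ and $2^{\sqrt p}$ gates do not suffice to beat one RANSAC sample by one point. Counting sign patterns on low-dimensional slices, as we do for Theorem \ref{thm:solvers}(d), follows Mulmuley's method for worst-case parallel lower bounds \cite{Mul}.

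\section{Conclusion}

On Gaussian data at small tolerance, MaxCon has the overlap gap conjectured in \cite{Zha}, and RANSAC needs the fewest hypotheses, to leading order in the exponent, among admissible solvers. For convex and algebraic solvers the reason is the low rank of the influence matrix, which constrains an estimator even when it is unstable.

The results have three limitations. They are sharp only at small tolerance. Multiplicity is not running time, so the bounds do not extend to general sequential computation. In particular, they do not cover exact influences or the full removal loop of \cite{Ten,Zha}, which can take almost $n$ adaptive rounds.

\appendix

\section{Proofs}\label{sec:proofs}

We use the following standard facts.
\begin{enumerate}
\item[(F1)] \emph{Area formula} \cite{Fed}. If $\Phi$ is a $C^1$ map from an open subset of $\R^n$ to $\R^n$, $E$ is a Borel subset of its domain and $\varphi\geqslant0$ is Borel, then
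\[
\int_E\varphi(\Phi(y))\,|\det D\Phi(y)|\,dy=\int\varphi(z)\,|E\cap\Phi^{-1}(z)|\,dz .
\]
In particular, almost every $z$ is a regular value of $\Phi$.
\item[(F2)] \emph{B\'ezout's inequality.} A system of $m$ polynomial equations of degree at most $D$ in $m$ unknowns has at most $D^m$ non-singular roots.
\item[(F3)] \emph{Sign patterns} \cite{War,GJ}. A family of $r\geqslant m$ polynomials of degree at most $D$ on $\R^m$ realises at most $(8eDr/m)^m$ patterns in $\{-,0,+\}^r$. By padding, $W$ polynomials realise at most $(8eDW)^m$.
\item[(F4)] \emph{Caps} \cite{Ball}. On the unit sphere of $\R^{p+1}$, the points within distance $r\leqslant2$ of a given point have normalised measure at least $\frac12(r/2)^p$.
\item[(F5)] \emph{Gaussian concentration.} A $\sigma$-Lipschitz real function of a standard Gaussian vector has variance at most $\sigma^2$. It exceeds its mean by more than $\sigma t$ with probability at most $e^{-t^2/2}$.
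\end{enumerate}

\subsection{The consensus inequality}

The first lemma shows that a rank-$p$ perturbation of the identity cannot have all its large principal minors small. For diagonal $0/1$ matrices it reduces to the classical inclusion--exclusion formula for the occurrence of at least $c$ events.

\begin{lemma}\label{lem:minors}
Let $c\geqslant1$, and let $V$ be a square matrix of order $p+c$ with $\operatorname{rank}(\Id-V)\leqslant p$. Put $e_m=\sum_{|S|=m}\det V_{SS}$. Then
\[
\sum_{m=c}^{p+c}(-1)^{m-c}\binom{m-1}{c-1}e_m=1 .
\]
\end{lemma}

\begin{proof}
The eigenvalue $1$ of $V$ has multiplicity at least $c$. So $\det(\Id-tV)=\sum_{m\geqslant0}(-t)^me_m$, where $e_0=1$, vanishes to order at least $c$ at $t=1$. Let $f$ be a polynomial of degree less than $c$. Applying the operator $f(t\,\frac{d}{dt})$ and setting $t=1$ gives
\[
\sum_{m\geqslant0}(-1)^mf(m)\,e_m=0 .
\]
Take $f(m)=(m-1)\cdots(m-c+1)/(c-1)!$. It equals $(-1)^{c-1}$ at $0$, vanishes at $1,\dots,c-1$, and equals $\binom{m-1}{c-1}$ for $m\geqslant c$.
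\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $d_S(y)=|\det(\Id-H(y))_{SS}|$. On each piece, $\Psi_S$ agrees with a $C^1$ map whose derivative is block triangular, with diagonal blocks $(\Id-H)_{SS}$ and $\Id$. Its absolute Jacobian determinant is therefore $d_S$.

Let $\rho_i$ be the density of $y_i$, and set $\varphi(z)=\mathbf 1\{\|z_S\|_\infty\leqslant\eps\}\prod_{i\notin S}\rho_i(z_i)$. Bound $\rho_i$ by $\rho$ for $i\in S$, apply (F1) on each piece, and sum over the pieces:
\begin{equation}\label{eq:area}
\E\big[d_S\,\mathbf 1\{S\subseteq\I(A)\}\big]\leqslant\rho^{|S|}\int_E\varphi(\Psi_S(y))\,d_S(y)\,dy\leqslant\rho^{|S|}M\Delta^{|S|}\int\varphi(z)\,dz=Mq^{|S|}.
\end{equation}

Now let $y\in E$ satisfy $|\I(A)|\geqslant p+c$, and choose $I\subseteq\I(A)$ of size $p+c$. Since $\operatorname{rank}H_{II}\leqslant p$, Lemma \ref{lem:minors} applies to $V=(\Id-H)_{II}$. By the triangle inequality, for every $y\in E$,
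\[
\mathbf 1\{|\I(A)|\geqslant p+c\}\leqslant\sum_{m\geqslant c}\binom{m-1}{c-1}\sum_{|S|=m}d_S\,\mathbf 1\{S\subseteq\I(A)\}.
\]
Take expectations, using \eqref{eq:area} and $\binom{m-1}{c-1}\leqslant\binom mc$. This gives
\[
\PP\big[|\I(A)|\geqslant p+c\big]\leqslant M\sum_{m=c}^n\binom mc\binom nmq^m=M\binom ncq^c(1+q)^{n-c}.\qedhere
\]
\end{proof}

\subsection{Multiplicity of common solvers}

\begin{proof}[Proof of Theorem \ref{thm:solvers}]
Fix $S$ and put $m=|S|$. Once the pieces are chosen, (F1) lets us assume that $z$ is a regular value of each of the countably many $C^1$ maps representing $\Psi_S$. Then $(\Id-H)_{SS}$ is invertible at every preimage of $z$ in $E$. Define
\[
y(\theta):=(z_S+X_S\theta,\;z_{-S}).
\]
Every preimage $y$ of $z$ equals $y(\theta)$ for $\theta=A(y)$.

(a) The map $\Psi_S$ is affine, so it is injective or its image is a null set.

(b) Use the given open set $U$ as the only piece. For almost every $z$, each $\ell_i$ with $i\in S$ is differentiable at $z_i$. By the subdifferential sum rule, $\theta$ minimises the objective for the data $y(\theta)$ exactly when it minimises the convex function
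\[
\vartheta\mapsto\sum_{i\notin S}\ell_i(z_i-x_i^T\vartheta)+h(\vartheta)-\sum_{i\in S}\ell_i'(z_i)\,x_i^T\vartheta .
\]
Such $\theta$ therefore form a convex set. Suppose $y\neq y'$ are preimages of $z$ in $U$. For $0\leqslant t\leqslant1$, the point $\theta_t=(1-t)A(y)+tA(y')$ is then a minimiser for the data $y(\theta_t)=(1-t)y+ty'$. For small $t$ these data lie in $U$, so uniqueness gives $A(y(\theta_t))=\theta_t$ and $\Psi_S(y(\theta_t))=z$. Hence $D\Psi_S(y)(y'-y)=0$, which contradicts regularity.

(c) By the implicit function theorem, the pairs $(\theta,y)$ with $G=0$ and $G_\theta$ invertible are covered by countably many graphs of $C^1$ solutions $A_\nu$. Let $E_\nu$ consist of the $y$ for which $\nu$ is the first index with $A(y)=A_\nu(y)$.

Distinct preimages of $z$ give distinct roots $\theta=A(y)$ of $G(\theta,y(\theta))=0$. This is a system of $p$ equations of degree at most $D$ in $\theta$. Write $Z=\partial A_\nu/\partial y_S=-G_\theta^{-1}G_{y_S}$. The Jacobian matrix of the system at such a root is
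\[
G_\theta+G_{y_S}X_S=G_\theta(\Id-ZX_S).
\]
It is invertible, because $\det(\Id-ZX_S)=\det(\Id-X_SZ)=\det(\Id-H)_{SS}\neq0$. By (F2) there are at most $D^p$ preimages.

(d) Take one piece for each transcript of signs, omitting the zeros of its denominator. Fix $y_{-S}=z_{-S}$ and let $y_S$ range over $\R^m$. By (F3), each partial transcript has at most $(8eDW)^m$ continuations in one round. So at most $(8eDW)^{mT}$ transcripts occur.

A preimage with a given transcript solves $P_0(y)(y_S-z_S)-X_SP(y)=0$. These are $m$ equations of degree at most $D+1$ in $y_S$. Their Jacobian matrix at the preimage is $P_0(y)(\Id-H)_{SS}$, which is invertible. By (F2), each transcript contributes at most $(D+1)^m$ preimages.

(e) Intersect the pieces of $A_j$ with the Borel set on which $j$ is the first index with $A=A_j$. Each preimage for $A$ is then a preimage for some $A_j$.
\end{proof}

\subsection{Counting feasible sets}

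\begin{lemma}\label{lem:first}
Let $X$ be fixed, and let the $y_i$ be independent with densities at most $\rho$, where $2\eps\rho\leqslant1$. A given set $I$ of size $k\geqslant p$ is feasible with probability at most $3^k(2\eps\rho)^{k-p}$.
\end{lemma}

\begin{proof}
Let $r\leqslant p$ be the rank of $X_I$. If $I$ is feasible, the polytope of vectors $u$ in the column space of $X_I$ with $\|y_I-u\|_\infty\leqslant\eps$ has a vertex. This vertex is determined by equations $u_i=y_i\pm\eps$ on $r$ linearly independent rows. There are at most $3^k$ choices of rows and signs. Given the responses in those rows, each of the other $k-r$ responses must lie in a prescribed interval of length $2\eps$.
\end{proof}

\begin{lemma}\label{lem:moment}
Let $\eps\leqslant1$, and let $\xi\geqslant0$ satisfy $\PP[\xi\leqslant t]\leqslant t^p$ for $0\leqslant t\leqslant1$. For integers $j\geqslant0$,
\[
\E\max(\eps,\xi)^{-j}\leqslant\begin{cases}2^j,&j<p,\\ 2^j(1+L)\,\eps^{p-j},&j\geqslant p.\end{cases}
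\]
\end{lemma}

\begin{proof}
By stochastic domination, the expectation is at most $\eps^{p-j}+p\int_\eps^1t^{p-1-j}dt$. For $j<p$ this is at most $p/(p-j)\leqslant j+1$. For $j=p$ it equals $1+pL$. For $j>p$ it is at most $(1+p)\eps^{p-j}$.
\end{proof}

\begin{lemma}\label{lem:second}
Let $X$ and $y$ have independent standard normal entries. Let $\eps\leqslant1$, $p<k\leqslant n$ and $Q\geqslant1$, and put $\alpha=14k/n$. The number $F$ of feasible $k$-sets satisfies
\[
\PP[F<Q]\leqslant2(e^{\alpha k}-1)+2^{k+1}(1+L)\big(\alpha^p+2Q\,\alpha^k\eps^{p-k}\big).
\]
\end{lemma}

\begin{proof}
For $\theta,\theta'$ in the unit ball, let $\pi(\theta)$ be the probability that a point lies in $\I(\theta)$, and let $\pi(\theta,\theta')$ be the probability that it lies in $\I(\theta)\cap\I(\theta')$. Each residual is a centred Gaussian with variance in $[1,2]$, so $0.4\eps\leqslant\pi(\theta)\leqslant\eps$. The covariance matrix of the two residuals has determinant
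\[
(1+\|\theta\|^2)(1+\|\theta'\|^2)-(1+\theta^T\theta')^2\geqslant\|\theta-\theta'\|^2 .
\]
Thus $\pi(\theta,\theta')\leqslant\min(\eps,\eps^2/\|\theta-\theta'\|)$, and
\[
\frac{\pi(\theta,\theta')}{\pi(\theta)\pi(\theta')}\leqslant\frac7{\max(\eps,\|\theta-\theta'\|)} .
\]

For a $k$-set $I$, let $Y_I$ be the average of $\mathbf 1\{I\subseteq\I(\theta)\}/\pi(\theta)^k$ over the unit ball. Then $\E Y_I=1$, and $Y_I>0$ only if $I$ is feasible. For independent uniform $\theta,\theta'$, the variable $\xi=\|\theta-\theta'\|$ satisfies the hypothesis of Lemma \ref{lem:moment}. If $|I\cap J|=j$, then
\[
m_j:=\E[Y_IY_J]\leqslant7^j\,\E\max(\eps,\xi)^{-j}.
\]
Two independent uniform $k$-sets have overlap $j$ with probability $h_j\leqslant\binom kj(k/n)^j$. The terms $h_jm_j$ with $j<p$ therefore sum to at most $(1+\alpha)^k\leqslant e^{\alpha k}$. The sequence $\alpha^j\eps^{p-j}$ is geometric, so the terms with $p\leqslant j\leqslant k$ sum to at most $2^k(1+L)(\alpha^p+\alpha^k\eps^{p-k})$.

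Keep each $k$-set independently with probability $1/(2Q)$, and let $Y$ be the sum of $Y_I$ over the sets kept. Then
\[
\frac{\E Y^2}{(\E Y)^2}=\sum_{j=0}^kh_jm_j+(2Q-1)h_km_k\leqslant e^{\alpha k}+2^k(1+L)\big(\alpha^p+2Q\alpha^k\eps^{p-k}\big).
\]
If $F<Q$, then with conditional probability at least $1/2$ no feasible set is kept. So $\PP[F<Q]\leqslant2\,\PP[Y=0]$, and Chebyshev's inequality completes the proof.
\end{proof}

In the Gaussian model, for $k=O(p)$, we have
\begin{equation}\label{eq:exponent}
n^k\eps^{k-p}=n^{\frac{Kp-k}{K-1}},\qquad(p\log n)^{O(k)}=n^{o(p)}.
\end{equation}
For $p<k\leqslant Kp$, Lemma \ref{lem:second} therefore gives
\begin{equation}\label{eq:count}
\PP[F<Q]\leqslant o(1)+Q\,n^{-\frac{Kp-k}{K-1}+o(p)}.
\end{equation}
The same bound holds if feasibility is taken at tolerance $\eps/(p+1)$.

\subsection{The overlap gap}

Put $R=\sqrt p\log n$ and $\zeta_i=(y_i,x_i)\in\R^{p+1}$. By (F5), the event $\mathcal N=\{\max_i\|\zeta_i\|\leqslant R\}$ fails with probability $e^{-\Omega(p\log^2n)}$.

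\begin{proof}[Proof of Theorem \ref{thm:ogp}]
(a) Let $k=\lfloor(K+\delta)p\rfloor+1$. By Lemma \ref{lem:first} with $\rho=1/2$ and \eqref{eq:exponent}, the expected number of feasible $k$-sets is at most $n^{-\delta p/(K-1)+o(p)}$. This proves the upper bound. For the lower bound let $k=\lfloor(K-\delta)p\rfloor$. If $k\leqslant p$, interpolation suffices. Otherwise apply \eqref{eq:count} with $Q=1$.

(b) By (a), we may assume $k\leqslant(K+\delta)p$. Fix $k$-sets $I,J$ with overlap $j$. Let $\sigma_I$ be the normalised measure of the unit vectors $u\in\R^{p+1}$ with $|\zeta_i^Tu|\leqslant2\eps$ for all $i\in I$.

If $I\subseteq\I(\theta)$, the unit vector $u_0$ proportional to $(1,-\theta)$ satisfies $|\zeta_i^Tu_0|\leqslant\eps$ on $I$. On $\mathcal N$, every unit vector within distance $\eps/R$ of $u_0$ is counted by $\sigma_I$. So by (F4), on $\mathcal N$,
\begin{equation}\label{eq:cap}
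I\text{ feasible}\quad\Longrightarrow\quad\sigma_I\geqslant\tfrac12\big(\eps/(2R)\big)^p .
\end{equation}

Let $u,v$ be independent uniform unit vectors, and let $\xi$ be the sine of the angle between them. Its density is proportional to $t^{p-1}(1-t^2)^{-1/2}$ on $[0,1)$. The second factor is increasing, so $\PP[\xi\leqslant t]\leqslant t^p$.

Given $u$ and $v$, a point satisfies $|\zeta_i^Tu|\leqslant2\eps$ with probability at most $2\eps$. The pair $(\zeta_i^Tu,\zeta_i^Tv)$ has density at most $1/(2\pi\xi)$. So a point satisfies the constraints for both $u$ and $v$ with probability at most $4\eps^2/\max(\eps,\xi)$. By Lemma \ref{lem:moment},
\[
\E[\sigma_I\sigma_J]\leqslant(2\eps)^{2k}\,\E\max(\eps,\xi)^{-j}\leqslant n^{o(p)}\eps^{2k-\max(0,j-p)} .
\]

There are at most $n^{2k-j}$ pairs $(I,J)$ with overlap $j$. By \eqref{eq:cap} and Markov's inequality, the probability that $\mathcal N$ holds and some such pair consists of two feasible sets is at most
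\[
n^{2k-j+o(p)}\,\eps^{2k-2p-\max(0,j-p)}=n^{o(p)}\max\Big\{n^{\frac{2(Kp-k)}{K-1}-j},\;n^{-\frac{2k-j-Kp}{K-1}}\Big\}.
\]
If both alternatives in \eqref{eq:gap} fail, the two exponents are below $-\delta p$ and $-\delta p/(K-1)$ respectively. A union bound over the $O(p^2)$ values of $(k,j)$ completes the proof.
\end{proof}

\subsection{The number of hypotheses}

\begin{proof}[Proof of Theorem \ref{thm:tradeoff}(a)]
Note that $n\eps=n^{-1/(K-1)}$. For multiplicity $(\Lambda^p,\Lambda)$, condition on $X$ and apply Theorem \ref{thm:main} with $\rho=1/2$. The resulting bound $\Lambda^pe^{n\eps\Lambda}(n\eps\Lambda)^{k-p}$ has the required form.

Now let $A$ be $\Lambda$-Lipschitz. Write $y=y'+g/n$, where $g$ is standard Gaussian and $y'$ is an independent centred Gaussian vector with covariance $(1-n^{-2})\Id$. Define
\[
\theta_0=\E[A(y)\mid X,y'],\qquad\gamma=3\Lambda R^2/n,\qquad U=\{i:|y'_i-x_i^T\theta_0|\leqslant\gamma\}.
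\]
The set $U$ depends only on $(X,y')$. We show that it contains $\I(A)$ and is small.

Given $(X,y')$, the estimator is $(\Lambda/n)$-Lipschitz in $g$. Applying (F5) to each coordinate shows that the conditional mean of $\|A(y)-\theta_0\|$ is at most $\Lambda\sqrt p/n$. By (F5) again, outside an event of probability $e^{-\Omega(p\log^2n)}$,
\[
\|A(y)-\theta_0\|\leqslant\Lambda R/n,\qquad\max_i\|x_i\|\leqslant R,\qquad\max_i|g_i|\leqslant R .
\]
Every $i\in\I(A)$ then has $|y'_i-x_i^T\theta_0|\leqslant\eps+R/n+\Lambda R^2/n\leqslant\gamma$. So $\I(A)\subseteq U$.

The set $U$ is feasible for the data $y'$ at tolerance $\gamma$, and $1/n\leqslant\gamma\leqslant1$ for large $n$. Put $b=\lceil3e^2n\gamma\rceil$, so that $p\log^2n\leqslant b\leqslant n^{o(1)}$. Lemma \ref{lem:first} gives
\[
\PP[|U|\geqslant b]\leqslant\binom nb3^b\gamma^{b-p}\leqslant\Big(\frac{3en\gamma}{b}\Big)^bn^p\leqslant e^{-b}n^p=e^{-\Omega(p\log^2n)} .
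\]

Finally, condition on $(X,y')$ with $|U|<b$. The $y_i$ are then independent with densities at most $n/2$. By Lemma \ref{lem:first}, some $k$-subset of $U$ is feasible for $y$ with probability at most
\[
(3b)^k(n\eps)^{k-p}=n^{-\frac{k-p}{K-1}+o(p)}.
\]
The exceptional probabilities above are negligible beside this bound. The assertion about lists follows by a union bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tradeoff}(b)]
Put $\delta'=\delta/(2K)$ and $Q=n^{(Kp-k)/(K-1)-\delta'p}$, so that $Q\geqslant1$. By \eqref{eq:count}, with high probability at least $Q$ sets of size $k$ are feasible at tolerance $\eps/(p+1)$. By Theorem \ref{thm:ogp}(a), we may also assume $\OPT\leqslant2Kp$.

Let $I$ be one of these sets, with residuals $|r_i|\leqslant\eps/(p+1)$ under some model. Choose a $p$-set $B\subseteq I$ maximising $|\det X_B|$, and let $\theta_B$ interpolate $B$. By Cramer's rule, each $i\in I$ has $x_i=\sum_{j\in B}a_{ij}x_j$ with $|a_{ij}|\leqslant1$. Therefore
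\[
|y_i-x_i^T\theta_B|=\Big|r_i-\sum_{j\in B}a_{ij}r_j\Big|\leqslant\eps ,
\]
so $I\subseteq\I(\theta_B)$. A given $B$ arises in this way from at most $2^{\OPT}$ sets $I$. Given the data, one minimal sample thus reaches consensus $k$ with probability at least
\[
Q\,2^{-2Kp}n^{-p}=n^{-\frac{k-p}{K-1}-\delta'p-o(p)} .
\]
Since $\delta'<\delta$, this probability multiplied by $N$ tends to infinity. The samples are independent, so one of them succeeds with high probability.
\end{proof}

\subsection{The planted structure}

\begin{proof}[Proof of Theorem \ref{thm:planted}]
Let $\PP_0$ and $\E_0$ refer to $y$ uniform on $[-1,1]^n$, and put $c=k-p$. Let $A'$ be any estimator of multiplicity $(M,1)$. Theorem \ref{thm:main} with $q=\eps$ gives
\[
\E_0\binom{|\I(A')|}k=\sum_{j\geqslant0}\binom{k+j-1}{j}\PP_0\big[|\I(A')|\geqslant k+j\big]\leqslant Me^{n\eps}\sum_{j\geqslant0}\binom{k+j-1}{j}\binom n{c+j}\eps^{c+j}.
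\]
For $i\geqslant1$ we have $(k+i-1)/(c+i)\leqslant p$. So $\binom{k+j-1}j\binom n{c+j}\leqslant\binom nc(np)^j/j!$, and
\begin{equation}\label{eq:binmoment}
\E_0\binom{|\I(A')|}k\leqslant Me^{(p+1)n\eps}\binom nc\eps^c .
\end{equation}

Let $\Omega=\{\theta:\|X\theta\|_\infty\leqslant1\}$. Given $\theta^*=\theta$ and the inlier set $I$, the density of $y$ with respect to $\PP_0$ is $\eps^{-k}\mathbf 1\{I\subseteq\I(\theta)\}$. Average over $I$ and $\theta$, substitute $\theta=A(y)+v$, and drop the restriction $\theta\in(1-\eps)\Omega$. The probability in the theorem is then at most
\[
\frac{1}{\binom nk\eps^k(1-\eps)^p\operatorname{vol}\Omega}\int_{a\eps\Omega}\E_0\binom{|\I(A+v)|}{k}\,dv .
\]
For fixed $v$, the estimator $A+v$ has multiplicity $(M,1)$, because its maps $\Psi_S$ are translates of those of $A$. Apply \eqref{eq:binmoment}, together with $\operatorname{vol}(a\eps\Omega)=(a\eps)^p\operatorname{vol}\Omega$ and
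\[
\binom n{k-p}\Big/\binom nk=\prod_{i=0}^{p-1}\frac{k-i}{n-k+1+i}\leqslant\Big(\frac k{n-k+1}\Big)^p.\qedhere
\]
\end{proof}

\subsection{The corollaries}

\begin{proof}[Proof of Corollary \ref{cor:rounds}]
By Theorem \ref{thm:solvers}(d), the multiplicity is $(1,n^s)$. Condition on $X$ and apply Theorem \ref{thm:main} with $c=1$ and $\rho=1/2$. Here $nq=n^{s-1/(K-1)}\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:parallel}]
Apply Lemma \ref{lem:second} with $k=p+c\leqslant2p$ and $Q=1$. Then $\alpha\leqslant28/p^2$, $\eps^{p-k}=p^p$ and $L\leqslant p\log p$, so its bound tends to zero. Hence $\OPT\geqslant p+c$ with high probability.

Evaluate the network one layer at a time. Given the outputs of earlier sign gates, a gate in layer $t$ computes a quotient of polynomials of degree at most $2^t$. The sign of a quotient is the sign of the product of its numerator and denominator. After putting the $p$ outputs over a common denominator, the network is a $(T,W,p2^{T+1})$-program.

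By Theorem \ref{thm:solvers}(d), it has multiplicity $(1,\Delta)$ with $\log(n\Delta)=O(T(T+\log W))=o(L)$. So $n\eps\Delta\to0$. Conditioning on $X$ and applying Theorem \ref{thm:main} gives $\PP[|\I(A)|\geqslant p+1]\to0$.
\end{proof}

\end{document}
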